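\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Planar Bodies of Minimal Resistance\\
at Positive Temperature: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Plakhov--Torres classification of convex
symmetric planar bodies of minimal resistance in a rarefied medium with
thermal motion. The pressure is written through a single function of one
variable, and its shape on the front of the body follows from a one-line
inequality. One Lagrange multiplier then determines the whole body. The
four-type theorem requires a condition on the rear pressure, which we verify
for the gaussian law and for all log-concave laws. For an arbitrary
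continuous decreasing radial density we obtain the five-type theorem,
previously proved under stronger assumptions.
\end{abstract}


\section{Introduction}

Newton asked in the \emph{Principia} which convex body of revolution, of
given length and width, meets the least resistance in a rare medium. His
particles are at rest, do not interact, and rebound elastically. Later
authors gave up the symmetry of the body \cite{BK}, its convexity \cite{CL},
or the absence of friction \cite{HKV}; see the survey \cite{B}.

Plakhov and Torres \cite{PT1} allowed the particles a thermal motion. In the
plane they found four types of minimizer: a trapezium, a triangle, a triangle
joined to a trapezium, and two joined triangles. They minimize the resistance
of the front and of the rear separately, form two convex envelopes, and then
solve a further problem to share the height between the two parts. The
argument rests on five properties of the pressure, which are announced
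without proof in \cite{PT1} and taken as hypotheses in \cite{TP}.

The closest work with complete proofs is their later paper \cite{PT2}; the
theory is also presented in the book \cite{P}. In \cite{PT2} the radial
density $\sigma$ is of class $C^1$, and $\sigma'(r)/r$ is negative, bounded
below and increasing. The pressure is studied in an appendix, by arguments
that the authors call ``rather bulky''. That paper also shows that one of the
announced properties can fail on the rear of the body, and that a fifth type
then appears. So the four-type statement is not true for every density
admitted in \cite{PT1}.

Here both classifications are proved from the definition of pressure. We
keep the assumptions of \cite{PT1} on the density. For the four-type theorem
we also keep, in a weaker form, the one announced property that can fail, and
we prove that property in the gaussian case. There are two simplifications.
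First, we integrate out the tangential velocity and use the normal speed of
the boundary as the variable. The required properties of the pressure then
take a few lines, and $\sigma$ is never differentiated. Second, we apply a
multiplier to the total height. This removes the envelopes and the second
minimization problem.

Section~\ref{sec:2} treats the pressure and gives the optimality criterion.
Section~\ref{sec:3} contains the classification. Section~\ref{sec:4} deals
with the gaussian law, and with a mixture of two gaussian laws for which four
types do not suffice.


\section{Pressure and Resistance for a General Density}
\label{sec:2}

The body is at rest in a flux of particles whose velocities have density
$\rho$ on $\mathbb R^2$. Throughout we assume that

(i) $\rho(v)=\sigma(|v+Ve_2|)$, where $V>0$;

(ii) $\sigma:[0,\infty)\to[0,\infty)$ is continuous, non-increasing and not
identically zero, and $\int_0^\infty r^3\sigma(r)\,dr<\infty$.

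\noindent
The admissible bodies are
$$
\{(x_1,x_2): |x_1|<1,\ f_-(|x_1|)<x_2<-f_+(|x_1|)\},
$$
where the \emph{front} $f_+$ and the \emph{rear} $f_-$ are convex,
non-positive, non-decreasing functions on $[0,1)$. We write $f_\pm(1)$ for
their limits at $1$, and $h_\pm=-f_\pm(0)$ for their heights. The total
height $h=h_++h_->0$ is prescribed.

With the normalization of \cite{PT1}, the pressure at a boundary point with
outer unit normal $n$ is
$$
\pi(n)=-\int\min\{v\cdot n,\,0\}^2\rho(v)\,dv\; n .
$$
Introduce the functions
\begin{gather*}
g(x)=\int_{\mathbb R}\sigma\bigl(\sqrt{x^2+y^2}\bigr)\,dy,\\
G(s)=\int_{-\infty}^s(s-x)\,g(x)\,dx,\qquad
F(s)=\int_{-\infty}^s(s-x)^2g(x)\,dx .
\end{gather*}
By (ii), $g$ is even, non-increasing on $[0,\infty)$, and continuous (the
integrand is dominated by $\sigma(|y|)$). Also $g(0)>0$ and
$\int(1+x^2)g(x)\,dx<\infty$. Hence $F'=2G$ and $G''=g$.

Let $x$ and $y$ be the normal and tangential components of $v+Ve_2$. Then
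$v\cdot n=x-Vn_2$, and integration over $y$ gives $\pi(n)=-F(Vn_2)\,n$. At a
point where $f_\pm'=u$ one has $n_2=\pm(1+u^2)^{-1/2}$, so we put
\begin{equation}\label{p}
p_\pm(u)=\pm F(\pm s),\qquad s=\frac{V}{\sqrt{1+u^2}},\qquad u\ge0 .
\end{equation}
The horizontal forces cancel by symmetry, and $|n_2|$ times the element of
arc length is $dx_1$. The total force is therefore $-2\mathcal R\,e_2$, where
$$
\mathcal R=\int_0^1p_+(f_+'(t))\,dt+\int_0^1p_-(f_-'(t))\,dt .
$$
This is the resistance to be minimized. Its infimum is denoted by
$\mathrm R(h)$.

Put $q_\pm=-p_\pm'$. Since $ds/du=-s^2\sqrt{V^2-s^2}/V^2$, we get
\begin{equation}\label{q}
q_\pm(u)=\frac{2}{V^2}\,\sqrt{V^2-s^2}\;s^2G(\pm s).
\end{equation}
Call a function on $[0,\infty)$ \emph{unimodal} if, for some $\bar u>0$, it
is non-decreasing on $[0,\bar u]$ and strictly decreasing on
$[\bar u,\infty)$.

\begin{lemma}\label{pressure}
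{\rm(a)} The functions $p_\pm$ are bounded and of class $C^2$, and
$q_\pm(0)=q_\pm(\infty)=0$.

{\rm(b)} $q_+(u)>q_-(u)\ge0$ for $u>0$, and $q_-(u)>0$ for large $u$.

{\rm(c)} $q_+$ is unimodal.
\end{lemma}

\begin{proof}
Parts (a) and (b) are read off from (\ref{p}) and (\ref{q}), because
$G\ge0$, $G(0)>0$ and $G(s)-G(-s)=s\int g$. For $s>0$ the monotonicity of $g$
gives
\begin{equation}\label{key}
G(s)\ge\int_0^s(s-x)\,g(x)\,dx\ge\tfrac12 s^2g(s),
\end{equation}
and so
\begin{equation}\label{log}
\bigl(\log(s^2G(s))\bigr)''
=-\frac2{s^2}+\frac{g(s)}{G(s)}-\Bigl(\frac{G'(s)}{G(s)}\Bigr)^2\le0 .
\end{equation}
The function $\log\sqrt{V^2-s^2}$ is strictly concave. Thus $\log q_+$ is a
strictly concave function of $s\in(0,V)$, and it tends to $-\infty$ at both
ends. It first strictly increases and then strictly decreases. The same holds
in the variable $u$, which is strictly monotone in $s$.
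\end{proof}

For $\lambda>0$ let $S_\pm(\lambda)$ be the set of points where
$p_\pm(u)+\lambda u$ attains its minimum over $u\ge0$. It is non-empty, since
$p_\pm$ is bounded and continuous. The next lemma is the classical multiplier
argument for Newton's problem (cf.\ \cite{T}, \cite[Lemma~2.1]{PT1},
\cite[Lemma~3]{PT2}), applied to both parts of the body at once.

\begin{lemma}\label{mult}
Fix $\lambda>0$. Suppose that some body of height $h$ satisfies, for both
signs,
\begin{equation}\label{fit}
f_\pm(1)=0,\qquad f_\pm'(t)\in S_\pm(\lambda)\ \text{ for almost every }t .
\end{equation}
Then the minimizers are exactly the bodies of height $h$ that satisfy
{\rm(\ref{fit})}.
\end{lemma}

\begin{proof}
Every body has $h_\pm=\int_0^1f_\pm'\,dt-f_\pm(1)$ and $f_\pm(1)\le0$. Hence
\begin{align*}
\mathcal R+\lambda h
&=\sum_\pm\Bigl(\int_0^1\bigl(p_\pm(f_\pm')+\lambda f_\pm'\bigr)\,dt
-\lambda f_\pm(1)\Bigr)\\
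&\ge\sum_\pm\min_{u\ge0}\bigl(p_\pm(u)+\lambda u\bigr),
\end{align*}
with equality if and only if (\ref{fit}) holds.
\end{proof}


\section{Solution of the Minimization Problem}
\label{sec:3}

We first find the sets $S_\pm(\lambda)$, omitting the sign. The mean of $q$
over $[0,u]$ is
$$
m(u)=\frac{p(0)-p(u)}{u}.
$$
By Lemma~\ref{pressure} it is positive somewhere and tends to $0$ as $u\to0$
and as $u\to\infty$. Let $B>0$ be its maximum and $u^0$ its largest maximum
point. Since $m'=(q-m)/u$, one has $q=B$ at every maximum point.

\begin{lemma}[cf.\ {\cite[Propositions 8 and 9]{TP}}]\label{sets}
{\rm(a)} $S(B)$ consists of $0$ and the maximum points of $m$. If
$\lambda>B$ then $S(\lambda)=\{0\}$. If $\lambda<B$ then
$S(\lambda)\subset[u^0,\infty)$.

{\rm(b)} Let $q$ be unimodal. Then $S(B)=\{0,u^0\}$, the restriction of $q$
to $[u^0,\infty)$ has a continuous decreasing inverse
$U:(0,B]\to[u^0,\infty)$, and $S(\lambda)=\{U(\lambda)\}$ for $\lambda<B$.
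\end{lemma}

\begin{proof}
(a) The first claim follows from $p(u)+Bu=p(0)+u\,(B-m(u))$. Now add
$(\lambda-B)u$ to this function. If $\lambda>B$, the value at $0$ becomes
smaller than at any $u>0$. If $\lambda<B$, the value at $u^0$ becomes smaller
than at any $u<u^0$.

(b) Let $u$ be a maximum point of $m$. The mean of $q$ over $[0,u]$ equals
$q(u)$, and $q(0)<q(u)$. So $q$ cannot be non-decreasing on $[0,u]$, and
$u>\bar u$. Beyond $\bar u$ the function $q$ decreases strictly to $0$, and
takes the value $B$ at most once. This gives $u=u^0$ and the existence of
$U$. For $\lambda<B$, the derivative $\lambda-q(u)$ of $p(u)+\lambda u$ is
negative on $[u^0,U(\lambda))$ and positive afterwards. By (a),
$S(\lambda)=\{U(\lambda)\}$.
\end{proof}

Part (b) always applies to the front. As $q_+>q_-$, we have
$B_+\ge m_+(u_-^0)>m_-(u_-^0)=B_-$. So we may define $u_*=U_+(B_-)$; it is
the only number greater than $u_+^0$ with $p_+'(u_*)=-B_-$.

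For $0\le a\le z\le b$ there is exactly one convex profile with $f(0)=-z$,
$f(1)=0$ and slopes in $\{a,b\}$, namely
\begin{equation}\label{profile}
f(t)=\max\{at-z,\ b(t-1)\}.
\end{equation}
For $z=b$ it is the \emph{triangular} profile $z(t-1)$, which contributes
$p(z)$ to $\mathcal R$. For $a=0$, $b=u^0$ it is the \emph{trapezoidal}
profile. This has slope $u^0$ on an interval of length $z/u^0$, so it
contributes $p(0)-Bz$.

We can now prove the main result of \cite{PT1}. Its hypothesis on $q_-$ is
contained in property (e) of that paper.

\begin{theorem}\label{four}
Assume {\rm(i)}, {\rm(ii)}, and that $q_-$ is unimodal. For each $h>0$ there
is exactly one minimizer, and it is the following.

{\rm1)} For $h<u_+^0$, a trapezium: the front is trapezoidal, $f_-\equiv0$,
and
$$\mathrm R(h)=p_+(0)-B_+h+p_-(0).$$

{\rm2)} For $u_+^0\le h\le u_*$, an isosceles triangle: the front is
triangular, $f_-\equiv0$, and
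$$\mathrm R(h)=p_+(h)+p_-(0).$$

{\rm3)} For $u_*<h<u_*+u_-^0$, a triangle joined to a trapezium: the front is
triangular of height $u_*$, the rear is trapezoidal of height $h-u_*$, and
$$\mathrm R(h)=p_+(u_*)+p_-(0)-B_-(h-u_*).$$

{\rm4)} For $h\ge u_*+u_-^0$, two isosceles triangles on a common base. Their
heights form the unique solution of
\begin{equation}\label{system}
h_++h_-=h,\qquad p_+'(h_+)=p_-'(h_-),\qquad h_\pm\ge u_\pm^0,
\end{equation}
and $\mathrm R(h)=p_+(h_+)+p_-(h_-)$.
\end{theorem}

\begin{proof}
On $(0,B_-]$ the function $U_++U_-$ decreases strictly and continuously from
$\infty$ to $u_*+u_-^0$. So for $h\ge u_*+u_-^0$ it equals $h$ at exactly one
point $\lambda_h$, and $h_\pm=U_\pm(\lambda_h)$ is the unique solution of
(\ref{system}). Choose $\lambda$ as in the table. The last two columns come
from Lemma~\ref{sets}.
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
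h&\lambda&S_+(\lambda)&S_-(\lambda)\\ \hline
0<h\le u_+^0&B_+&\{0,u_+^0\}&\{0\}\\
u_+^0<h<u_*&q_+(h)\in(B_-,B_+)&\{h\}&\{0\}\\
u_*\le h\le u_*+u_-^0&B_-&\{u_*\}&\{0,u_-^0\}\\
h>u_*+u_-^0&\lambda_h<B_-&\{U_+(\lambda_h)\}&\{U_-(\lambda_h)\}
\end{array}
$$
In each row one of the two sets is a single point, so (\ref{fit}) fixes that
part of the body and its height. The remaining height lies between the least
and the greatest element of the other set, so (\ref{profile}) gives the other
part uniquely. Thus exactly one body of height $h$ satisfies (\ref{fit}), and
it is the one described. By Lemma~\ref{mult} it is the only minimizer. Adding
the contributions of its two profiles gives $\mathrm R(h)$.
\end{proof}

When $q_-$ is not unimodal, the last row needs the following intermediate
value property.

\begin{lemma}\label{ivt}
Let $z:(0,B_-]\to\mathbb R$ be continuous and bounded above, with
$z(B_-)>u_-^0$. Then there exist $\lambda<B_-$ and $a,b\in S_-(\lambda)$ such
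that $0<a\le z(\lambda)\le b$.
\end{lemma}

\begin{proof}
Let $I$ be the set of $\lambda\in(0,B_-]$ for which $S_-(\lambda)$ has an
element $\le z(\lambda)$. Define $J$ in the same way with $\ge$. These sets
cover $(0,B_-]$. They are closed in it, because the elements of
$S_-(\lambda)$ are at most $(p_-(0)-\inf p_-)/\lambda$, and a limit of
minimum points is a minimum point.

Clearly $B_-\in I\setminus J$. Let $M=\sup z$. By Lemma~\ref{pressure}(b),
$p_-$ is non-increasing and $p_-(w)<p_-(M)$ for some $w$. For small $\lambda$
we have $p_-(w)+\lambda w<p_-(M)$, so $S_-(\lambda)$ misses $[0,M]$ and
$\lambda\in J$. By connectedness there is $\lambda\in I\cap J$. It is less
than $B_-$, so $S_-(\lambda)\subset[u_-^0,\infty)$.
\end{proof}

This gives the five types of \cite{PT2}, without the additional assumptions
on $\sigma$ made there.

\begin{theorem}\label{five}
Assume only {\rm(i)} and {\rm(ii)}. For $h<u_*+u_-^0$ the bodies in cases
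{\rm1)--3)} of Theorem~\ref{four} are minimizers, and for $h\le u_*$ they are
unique. For $h\ge u_*+u_-^0$ there is a minimizer with a triangular front and
a rear of the form {\rm(\ref{profile})} with $a>0$. It is the union of two
triangles, or of two triangles and a trapezium.
\end{theorem}

\begin{proof}
The first three rows of the table remain valid, except that $S_-(B_-)$ may
have further points between $0$ and $u_-^0$. The bodies found from these rows
still satisfy (\ref{fit}). For $h\le u_*$ no other body does; at $h=u_*$ this
is because the front takes the whole height. This settles
$h\le u_*+u_-^0$.

For larger $h$ apply Lemma~\ref{ivt} to $z(\lambda)=h-U_+(\lambda)$. The
triangular front of height $U_+(\lambda)$ and the rear (\ref{profile}) of
height $z(\lambda)$ satisfy (\ref{fit}), and Lemma~\ref{mult} applies.
\end{proof}

In every case a multiplier has been found, so (\ref{fit}) also describes all
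other minimizers, if there are any.


\section{Gaussian Distributions and Their Mixtures}
\label{sec:4}

The hypothesis of Theorem~\ref{four} can be checked from (\ref{q}).

\begin{lemma}\label{rear}
The function $q_-$ is unimodal if $g$ is log-concave. It is also unimodal if
$V^2g(0)\le2G(-V)$, which holds in any given medium for small $V$.
\end{lemma}

\begin{proof}
We recall why integration preserves log-concavity (cf.\ \cite{BB}). Let
$k\ge0$ be continuous, non-decreasing, integrable and log-concave on
$(-\infty,0]$, and put $K(x)=\int_{-\infty}^xk$. The functions $k$ and $K$
are positive on the same interval, and there
$$
\frac{K(x)}{K'(x)}=\int_0^\infty\frac{k(x-t)}{k(x)}\,dt .
$$
The integrand is non-decreasing in $x$, so $K$ is log-concave. If $g$ is
log-concave, we apply this to $k=g$ and then to $k=G'$. It follows that
$G(-s)$, and hence $s^2G(-s)$, is log-concave on $(0,V)$.

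Under the second hypothesis, $g(s)/G(-s)\le g(0)/G(-V)\le2/s^2$ on $(0,V)$.
The computation (\ref{log}), with $G(-s)$ in place of $G(s)$, gives the same
conclusion.

In both cases $q_-$, as a function of $s\in[0,V]$, is continuous, is positive
and strictly log-concave on an interval $(0,s_1)$, and vanishes elsewhere. So
it is unimodal in $u$.
\end{proof}

Take now the gaussian density $\sigma_0(r)=e^{-r^2/2}/(2\pi)$. Then $g$ is
the standard normal density $\varphi$, which is log-concave. If $\Phi$
denotes its distribution function, $G$ and $F$ become
$$
G_0(s)=s\,\Phi(s)+\varphi(s),\qquad
F_0(s)=(1+s^2)\,\Phi(s)+s\,\varphi(s).
$$
Up to normalization, $F_0$ is the classical pressure law for free molecular
flow with specular reflection \cite{SC}.

\begin{corollary}
For the gaussian density, the conclusions of Theorem~\ref{four} hold for all
$V>0$ and $h>0$, with $p_\pm(u)=\pm F_0\bigl(\pm V/\sqrt{1+u^2}\bigr)$.
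\end{corollary}

By Pr\'ekopa's theorem \cite{Pr}, the marginals of a log-concave density are
log-concave. So Theorem~\ref{four} applies to every log-concave $\rho$
satisfying (i) and (ii). Pr\'ekopa's theorem is used only for this remark.

Finally we show that the hypothesis on $q_-$ cannot be dropped. The idea of
mixing two gases is due to Plakhov and Torres \cite[Lemma~2(b)]{PT2}.

\begin{proposition}\label{mix}
Let $V=1$ and $\sigma(r)=\sigma_0(r)+\delta^{-4}\sigma_0(r/\delta)$. For all
small $\delta>0$ there is a height $h$ at which no minimizer is of the four
types of Theorem~\ref{four}.
\end{proposition}

\begin{proof}
Here $F(s)=F_0(s)+F_0(s/\delta)$. With $H(y)=y^2G_0(-y)$, formula (\ref{q})
reads
$$
q_-=2\sqrt{1-s^2}\,\bigl(H(s)+\delta H(s/\delta)\bigr).
$$
The first summand bounds $B_-$ below by a constant $\beta>0$ independent of
$\delta$. Since $B_-u_-^0=p_-(0)-p_-(u_-^0)\le F(0)=1$, we get
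$u_-^0\le1/\beta$.

We have $H(y)\le y^2$, $H(\infty)=0$ and $H(1)>0$. So, as $\delta\to0$, the
value of $q_-$ is $o(\delta)$ at $s=\delta^{2/3}$ and at least $\delta H(1)$
at $s=\delta$. The two corresponding slopes tend to infinity, and the second
is the larger. Hence, for small $\delta$, there is $z>u_-^0$ with
$q_-'(z)>0$. As $p_-''(z)<0$, this $z$ belongs to no set $S_-(\lambda)$.

Apply Lemma~\ref{ivt} to the constant $z$, and put $h=U_+(\lambda)+z$. As in
the proof of Theorem~\ref{five}, some body of height $h$ satisfies
(\ref{fit}), and so every minimizer does. Its front is triangular of height
$U_+(\lambda)$. Its rear has height $z$, with slopes that are positive and
different from $z$. Such a rear is not flat, trapezoidal or triangular.
\end{proof}


\section{Concluding Comments}

The classification uses two facts. Inequality (\ref{key}) gives the front
pressure a single inflection point, and Lemma~\ref{mult} reduces the problem
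to the choice of one number $\lambda$. The four types appear in turn as
$\lambda$ decreases from $B_+$ to $0$. The rear has no general analogue of
(\ref{key}), because $G(-s)$ involves only the tail of $g$. This is why a
fifth type can occur, and why it affects only the rear.

The shapes, the thresholds and the values of the resistance are those of
\cite{PT1,PT2}, and it is standard in rarefied gas dynamics to express the
pressure through the normal speed. What is offered here is the log-concavity
argument, with the weaker assumptions it allows, and the one-step
minimization. Our comparison with the earlier proofs rests on \cite{PT1},
\cite{TP} and the opening sections of \cite{PT2}; we have not examined the
appendix of \cite{PT2} or the account in \cite{P}. Dimensions $d\ge3$, which
are treated in \cite{PT2}, have not been considered.


\end{document}
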